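# Which volatility changes do the Laplace and Hankel change-point tests see?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transform-based change-point tests have recently been applied to absolute log-returns. We ask how small a change they are guaranteed to detect when the returns are independent normal scale mixtures and the volatility law changes arbitrarily within a bounded range. We find the exact exponent $\kappa$ for which the smallest uniformly detectable $L^1$ change is $n^{-\kappa+o(1)}$. For the Laplace test, $\kappa$ is a ratio of elliptic integrals. It does not depend on the tuning parameter, and it falls from $1/2$ to $1/6$ as the volatility range widens. For the Hankel test with a fixed tuning parameter, $\kappa=0$, but $\kappa$ jumps to the optimal value $1/2$ when that parameter passes below $(\log n)^{-1/2}$. The characteristic-function benchmark with exponential weight has $\kappa=1/2$ without tuning. Beyond each threshold we construct changes against which the asymptotic power does not exceed the level.

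---

Many nonparametric change-point tests compare empirical transforms before and after each candidate break. Hušková and Meintanis [8] used characteristic functions. For non-negative data, Lukić and Milošević [11] used the Laplace transform and, following Baringhaus and Kolbe [2], the Hankel transform. Their two tests performed similarly in simulations and generally beat those of [8]. They were then applied to absolute S&P 500 log-returns.

The simulated changes in [11] are affine maps of uniform and gamma variables. Returns are more often modelled as normal variables with random volatility [3], and a new market regime may alter the whole volatility law. It is therefore natural to ask which changes of that law the tests can see.

Earlier work gives two kinds of guidance. Over smoothness classes, kernel tests with a fixed kernel are suboptimal, and a shrinking bandwidth or spectral regularization repairs them [1, 6, 10]. Over Gaussian location mixtures, the energy distance controls total variation up to logarithmic factors [4], and sharp comparisons between total variation and Hellinger distance are known [9]. These results do not cover the Laplace or Hankel kernels on scale mixtures, and we know of no separation rates for either test.

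We determine the exact detection exponents of both tests. The Hankel test can be repaired by tuning, while the Laplace test has a polynomial loss that tuning does not remove. The proofs use the Mellin diagonalization of the Laplace transform [12], moment matching [7], and a frequency truncation as in [4]. They also use the two-constants principle and the idea of testing its sharpness on powers of a conformal map, both familiar from quantitative analytic continuation [5, 13].

Section 1 defines the statistics and gives a sharp comparison inequality. Section 2 states the results on power, and Section 3 discusses their meaning for return data. Appendix A contains a table of exponents and Appendix B contains the proofs.

## 1 Test statistics

Fix $0<\sigma_0<\sigma_1$ and $p>0$, and put $\rho=\sigma_1/\sigma_0$. Let $\mathcal M$ be the set of laws of
$$X=(\sigma|Z|)^p,$$
where $Z$ is standard normal and $\sigma$ is an independent random variable with values in $[\sigma_0,\sigma_1]$. Absolute returns correspond to $p=1$ and squared returns to $p=2$. For $F,G\in\mathcal M$ with densities $f,g$, the size of the change is $d(F,G)=\int|f-g|$. It depends on the two volatility laws but not on $p$.

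Fix $\theta\in(0,1)$ and $\gamma\in(0,1]$. Under $P_{F,G}$, the observations $X_1,\dots,X_n$ are independent, the first $\lfloor n\theta\rfloor$ have law $F$, and the others have law $G$. For a map $\phi$ into a Hilbert space, consider
$$T_n=\max_{1\le k<n}\Big(\frac{k(n-k)}{n^2}\Big)^{\gamma}\frac{k(n-k)}{n}\Big\|\frac1k\sum_{j\le k}\phi(X_j)-\frac1{n-k}\sum_{j>k}\phi(X_j)\Big\|^2 .$$
The statistics $\mathcal L_{n,\gamma,a}$ and $\mathcal J_{n,\gamma,a}$ of [11] arise from $\phi(x)=e^{-tx}$ and $\phi(x)=J_0(2\sqrt{tx})$ in $L^2((0,\infty),e^{-at}dt)$. The benchmark $T^{(1)}_{n,\gamma,a}$ arises from $\phi(x)=e^{itx}$ in $L^2(\mathbb R,e^{-a|t|}dt)$. The population discrepancy is
$$D(F,G)=\Big\|\int\phi\,d(F-G)\Big\|,$$
written $D_{\mathcal L}$ and $D_{\mathcal J}$ in the first two cases.

The test rejects when $\hat p_n\le\alpha$. Here $\alpha\in(0,1)$ is fixed and $\hat p_n$ is the fraction of permutations of the sample whose statistic is at least $T_n$.

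**Remark 1.** The results also hold for the Monte Carlo $p$-value of [11] with a fixed number $B>1/\alpha$ of permutations. Its conditional rejection probability is a continuous function of $\hat p_n$ that equals one at zero. Our proofs show either that $\hat p_n\to0$ in probability, or that $\hat p_n$ differs from a null $p$-value by $o_P(1)$.

Define
$$\omega_p(\rho)=\frac{\displaystyle\int_0^{\pi p/(p+2)}(A-\cos x)^{-1/2}\,dx}{\displaystyle\int_0^{\pi}(A-\cos x)^{-1/2}\,dx},\qquad A=\cosh\Big(\frac{2p}{p+2}\log\rho\Big).\tag{1}$$
For $A<A'$, the ratio $(A'-\cos x)/(A-\cos x)$ decreases on $(0,\pi)$, so $\omega_p$ is strictly decreasing in $\rho$. Its limits are $1$ as $\rho\downarrow1$ and $p/(p+2)$ as $\rho\to\infty$.

The first theorem says how large a change can hide behind a small Laplace discrepancy.

**Theorem 1.** *For all fixed $a>0$ and $p>0$, as $\varepsilon\downarrow0$,*
$$\sup\{d(F,G):F,G\in\mathcal M,\ D_{\mathcal L}(F,G)\le\varepsilon\}=\varepsilon^{\omega_p(\rho)+o(1)} .$$

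## 2 Power study

We say that a test *resolves* the rate $n^{-\beta}$ if its power tends to one uniformly over $F,G\in\mathcal M$ with $d(F,G)\ge n^{-\beta}$. It is *blind* at this rate if there are $F_n,G_n\in\mathcal M$ with $d(F_n,G_n)\ge n^{-\beta}$ for large $n$ and
$$\limsup_{n\to\infty}P_{F_n,G_n}(\text{reject})\le\alpha .$$
It has *detection exponent* $\kappa$ if it resolves $n^{-\beta}$ for every $0<\beta<\kappa$ and is blind for every $\beta>\kappa$.

Every level-$\alpha$ test is blind for $\beta>1/2$. To see this, take two constant volatilities that differ by a suitable multiple of $n^{-\beta}$. The Kullback–Leibler divergence of the sample from the null is then $O(n^{1-2\beta})$.

Remark 1 of [11] suggests other weights, so we also allow $e^{-at}dt$ to be replaced by non-zero finite measures $w_n$ on $(0,\infty)$. Put $v(t)=\min(t^2,t^{-1/p})$, which is the order of $\operatorname{Var}e^{-tX}$. We call $(w_n)$ *admissible* if, for some $0<q<p$,
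$$\int_{(0,n^q]}v\,dw_n\ \ge\ n^{-o(1)}\int v\,dw_n .$$
The smallest observation has order $n^{-p}$, so this excludes only weights concentrated near or beyond the resolution of the sample.

Every sequence supported in $(0,n^q]$ is admissible. So is $e^{-a_nt}dt$ for any $a_n\ge n^{-q}$, because $v(t)/t^2$ is non-increasing. For $p=1$ it suffices that $a_n\ge n^{-C}$ for some $C$, because $\int v(t)e^{-at}dt=O(\log(1/a))$ as $a\downarrow0$.

**Theorem 2.** *Let $p>0$.*

*(a) For every fixed $a>0$, the test $\mathcal L_{n,\gamma,a}$ has detection exponent $\omega_p(\rho)/2$.*

*(b) For every $\beta>\omega_p(\rho)/2$, the Laplace test with any admissible weights is blind at the rate $n^{-\beta}$. One sequence of alternatives works for all admissible weights.*

**Theorem 3.** *Let $p=1$.*

*(a) If $a_n\sqrt{\log n}\to\infty$, then $\mathcal J_{n,\gamma,a_n}$ has detection exponent $0$. This includes every fixed $a$.*

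*(b) If $a_n\sqrt{\log n}\to0$ and $a_n\ge n^{-o(1)}$, then $\mathcal J_{n,\gamma,a_n}$ has detection exponent $1/2$.*

**Proposition 4.** *Let $p=1$. For every fixed $a>0$, the test $T^{(1)}_{n,\gamma,a}$ has detection exponent $1/2$.*

For absolute returns and fixed $a$, the three tests are thus strictly ordered:
$$\kappa(\mathcal J)=0<\tfrac16<\kappa(\mathcal L)<\tfrac12=\kappa(T^{(1)}).$$
In particular, each test proposed in [11] is blind to some sequence of volatility changes that the benchmark detects with probability tending to one. This does not conflict with the simulations in [11], which concern other alternatives.

## 3 Implications for return data

Suppose that volatility can vary by a factor of eight. To detect every change of size $d$ in absolute returns, the Laplace test needs about $d^{-4.9}$ observations, against $d^{-2}$ for the benchmark. For the Hankel test with fixed $a$, no power of $1/d$ suffices.

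The theorems suggest a different remedy for each test. For the Hankel test, $a$ should decrease slowly with $n$, for example like $1/\log n$. For the Laplace test, the data should be transformed instead. Squaring the returns reduces $d^{-4.9}$ to about $d^{-3.7}$, and the exponent tends to $1/2$ as $p\to\infty$.

These are worst-case asymptotic statements, and no data are analyzed here. The constants can be large. When $a$ is much larger than the observations, as with raw daily returns and $a\ge1$, all three maps $\phi$ are nearly affine over the range of the data. All three tests then behave much like a CUSUM test for the mean at moderate sample sizes.

## 4 Conclusion

Over normal scale mixtures, the Laplace and Hankel tests have very different guarantees. The Laplace exponent is fixed by the volatility range and the power $p$, and no admissible weight improves it. The Hankel exponent passes from the worst possible value to the best as $a$ crosses $(\log n)^{-1/2}$.

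We have not treated the critical case $a_n\asymp(\log n)^{-1/2}$, the Gaussian-weight benchmark $T^{(2)}$, or serially dependent volatility.

## Appendix A

**Table 1.** Detection exponents. Decimal entries are rounded values of $\omega_p(\rho)/2$.

| Test | Returns | $\rho\downarrow1$ | $\rho=2$ | $\rho=8$ | $\rho\to\infty$ |
|---|---|---|---|---|---|
| $\mathcal L$, fixed $a$ | absolute | 1/2 | 0.28 | 0.20 | 1/6 |
| $\mathcal L$, fixed $a$ | squared | 1/2 | 0.33 | 0.27 | 1/4 |
| $\mathcal J$, fixed $a$ | absolute | 0 | 0 | 0 | 0 |
| $\mathcal J$, $a=1/\log n$ | absolute | 1/2 | 1/2 | 1/2 | 1/2 |
| $T^{(1)}$, fixed $a$ | absolute | 1/2 | 1/2 | 1/2 | 1/2 |

## Appendix B

The proof has five steps. Step (I) reduces statements about power to estimates of $D$. Step (II) solves an extremal problem for measures on an interval. Steps (III) and (IV) deduce Theorems 1 and 2. Step (V) proves Theorem 3 and Proposition 4.

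Positive constants $c,C$ depend only on the fixed parameters. For bounded non-negative quantities, $Q_1\preceq Q_2$ means that $Q_1\le C_\delta Q_2^{1-\delta}$ for every $\delta\in(0,1)$, uniformly in the measures involved. We repeatedly use $\min(x,y)\le x^{1-\delta}y^\delta$.

### Step (I): the permutation test

For a sequence $z=(z_1,\dots,z_n)$ of Hilbert-space vectors with average $\bar z$, put $u_k=k/n$, $\bar u_k=\min(u_k,1-u_k)$, and
$$R_k(z)=\frac{(u_k(1-u_k))^{(\gamma-1)/2}}{\sqrt n}\sum_{j\le k}(z_j-\bar z),\qquad R(z)=\max_{1\le k<n}\|R_k(z)\| .$$
Then $R$ is a seminorm and $T_n=R(\phi(X))^2$, with $\phi$ applied to each observation.

If the $z_j$ are independent and centred, with $E\|z_j\|^2\le s^2$, then
$$E\max_{\bar u_k\le\zeta}\|R_k(z)\|^2\le C\zeta^\gamma s^2,\qquad 0<\zeta\le\tfrac12 .\tag{2}$$
If $z$ is deterministic, $s^2=n^{-1}\sum\|z_j\|^2$, and $\Pi$ is a uniform random permutation, then
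$$E\,R(z^\Pi)^2\le Cs^2 .\tag{3}$$
In both cases, Doob's inequality bounds the expected maximum of the squared centred partial sums over $k\le m\le n/2$ by $Cms^2$. For (3), the relevant martingale is $(n-k)^{-1}\sum_{j\le k}(z_{\Pi(j)}-\bar z)$. The block $2^{-i-1}\zeta<u_k\le2^{-i}\zeta$ therefore contributes at most $C(2^{-i}\zeta)^\gamma s^2$. Summing over $i\ge0$ and reversing time gives both bounds.

**Lemma 5.** *If $\sqrt n\,D(F_n,G_n)/\sup_x\|\phi_n(x)\|\to\infty$, then $\hat p_n\to0$ in $P_{F_n,G_n}$-probability.*

*Proof.* Normalize the supremum to one. Markov's inequality and (3) give $\hat p_n\le C/T_n$. Taking $k=\lfloor n\theta\rfloor$ and using (2) gives $\sqrt{T_n}\ge c\sqrt nD-O_P(1)$. ∎

The converse needs more care, because we must show that a small perturbation of the statistic rarely changes its rank among the permuted statistics.

**Lemma 6.** *Let $s_n^2=\int\|\phi_n-\int\phi_ndF\|^2dF\in(0,\infty)$. Suppose that for some $\delta>0$ and all large $n$:*

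*(i) $|dG_n/dF-1|\le n^{-\delta}$ and $\sqrt n\,D(F,G_n)\le n^{-\delta}s_n$;*

*(ii) there are functions $h_n$ with $\int h_ndF=0$, $\int h_n^2dF=1$ and $|h_n|\le n^{1/2-\delta}$, such that $m_n:=\|\int h_n\phi_ndF\|\ge n^{-o(1)}s_n$.*

*Then $\limsup P_{F,G_n}(\hat p_n\le\alpha)\le\alpha$.*

*Proof.* Centre $\phi=\phi_n$ under $F$ and scale it so that $s_n=1$. Then $n^{-o(1)}\le m_n\le1$. Let $X$ be an IID sample from $F$, and let $\Pi$ be independent of all samples.

*A coupling.* Suppose that $\int g_jdF=0$ and $|g_j|\le n^{-\delta}$. Maximal coupling gives independent pairs $(X_j,Y_j)$ with $Y_j\sim(1+g_j)\,dF$ and
$$E\|\phi(Y_j)-\phi(X_j)\|^2\le2\int\|\phi\|^2|g_j|\,dF\le2n^{-\delta}.$$
Put $\mu_j=\int g_j\phi\,dF$. By (2) and (3),
$$\begin{aligned}R(\phi(Y))&=R(\phi(X)+\mu)+O_P(n^{-\delta/2}),\\ R(\phi(Y)^\Pi)&=R(\phi(X)^\Pi)+O_P(n^{-\delta/2}).\end{aligned}\tag{4}$$

Let $W(X)=R(\phi(X))-R(\phi(X)^\Pi)$, so that $\hat p_n(X)=P(W(X)\le0\mid X)$. With $\epsilon_n=n^{-\delta/3}$, we claim that
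$$P(|W(X)|\le\epsilon_n)\to0 .\tag{5}$$

Assume (5), and apply (4) to a sample $Y$ with law $P_{F,G_n}$. Since $R(\mu)\le\sqrt nD\le n^{-\delta}$, the variables $W(X)$ and $W(Y)$ have the same sign with probability tending to one. Hence $E|\hat p_n(X)-\hat p_n(Y)|\to0$. The lemma follows because $P(\hat p_n(X)\le x)\le x$ for all $x\ge0$.

*Proof of (5).* Suppose that the probability is at least $2\eta>0$ along a subsequence. For $0\le t\le\eta$, let $Y^t$ be the coupled sample with $g_j=th_n/\sqrt n$ for $j\le n/2$ and $g_j=0$ otherwise. The $\chi^2$ divergence of its law from that of $X$ is at most $e^{t^2/2}-1\le t^2$. Each event $E_t=\{|W(Y^t)|\le\epsilon_n\}$ therefore has probability at least $\eta$.

Fix $J>2/\eta$ distinct values of $t$, and construct the couplings conditionally independently given $X$. We show that $P(E_{t_1}\cap E_{t_2}\cap E_{t_3})\to0$ whenever $t_1<t_2<t_3$. This gives the contradiction $J\eta\le E\sum_t\mathbf 1_{E_t}\le2+o(1)$.

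For the sample $Y^t$ we have $R_k(\phi(X)+\mu)=R_k(\phi(X))+tV_k$, where $V_k$ is deterministic. Direct calculation gives
$$\tfrac13\bar u_km_n\le\|V_k\|\le2\bar u_k^{1/2}m_n .$$
Put $\psi(t)=\max_k\|R_k(\phi(X))+tV_k\|$, which is $O_P(1)$. We work on the triple intersection and discard events whose probability tends to zero.

By (4), the three numbers $\psi(t_i)$ differ by at most $4\epsilon_n$. Also,
$$\psi(t_1)+\psi(t_3)\ge(t_3-t_1)\|V_{\lfloor n/2\rfloor}\|.$$
Since $\epsilon_n=o(m_n)$, it follows that $\psi(t_2)\ge cm_n$.

By (2), the indices with $\bar u_k\le n^{-\delta/12}$ contribute only $o_P(m_n)$ to $\psi(t_2)$. The maximum is thus attained at an index with $\bar u_k>n^{-\delta/12}$. At that index the squared norm is a quadratic in $t$ with leading coefficient $\|V_k\|^2$, so
$$\max_{i=1,3}\psi(t_i)^2-\psi(t_2)^2\ \ge\ (t_2-t_1)(t_3-t_2)\|V_k\|^2\ \ge\ n^{-\delta/6-o(1)} .$$
On the triple intersection the left side is $O_P(n^{-\delta/3})$. Its probability therefore tends to zero. ∎

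### Step (II): an extremal problem

Rescaling the data only rescales the argument of the transforms, so we assume from now on that $\sigma_0\sigma_1=1$. Then $\log\sigma$ takes values in $I=[-\tau,\tau]$, where $\tau=\frac12\log\rho$. Put
$$b_0=\frac\pi4,\qquad b=\frac\pi4+\frac\pi{2p},\qquad\lambda=\frac\pi b,\qquad\omega=\omega_p(\rho).$$
For a real signed measure $\nu$ on $I$, write
$$\hat\nu(\xi)=\int e^{i\xi y}\nu(dy),\qquad\|\nu\|_s=\sup_{\xi\in\mathbb R}e^{-s|\xi|}|\hat\nu(\xi)| .$$

**Lemma 7.** *(a) Over measures of total variation at most $2$, we have $\|\nu\|_{b_0}\preceq\|\nu\|_b^{\omega}$.*

*(b) For small $\varepsilon>0$ there is a measure $\nu_\varepsilon$ on $I$, with an odd density bounded by $1/(2\tau)$, such that $\|\nu_\varepsilon\|_{b_0}\ge\varepsilon^{\omega+o(1)}$ and, in every fixed horizontal strip,*
$$|\hat\nu_\varepsilon(\xi)|\le C\min\big(1,\varepsilon e^{b|\operatorname{Re}\xi|}\big).\tag{6}$$

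*Proof.* For $0<\operatorname{Im}z<b$, define
$$\Theta(z)=\int_0^z(\cosh\lambda\tau-\cosh\lambda w)^{-1/2}dw,\qquad U(z)=\frac{\operatorname{Im}\Theta(z)}{\operatorname{Im}\Theta(ib)} .$$
The radicand avoids $(-\infty,0]$, and we use the principal root. Both functions extend continuously to the closed strip.

The derivative $\Theta'$ is real on $(-\tau,\tau)$ and on $\operatorname{Im}z=b$, and purely imaginary on $\mathbb R\setminus I$. Inside the strip, $\operatorname{Re}\Theta'>0$ and $\operatorname{Im}\Theta'$ has the sign of $\operatorname{Re}z$. It follows that:

- $U=0$ on $I$, $U=1$ on $\operatorname{Im}z=b$, and $0<U\le1$ off $I$;
- $U(x+ib_0)\ge U(ib_0)=\omega$ for real $x$, by (1);
- $\operatorname{Re}\Theta=\pm\Theta(\tau)$ on $\mathbb R\setminus I$;
- the extension $U(\bar z)=U(z)$ is harmonic in $\{|\operatorname{Im}z|<b\}\setminus I$.

(a) The function
$$\Psi(z)=\int\frac{\nu(dy)}{\sinh(\lambda(z-y)/2)}$$
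is analytic in $\{|\operatorname{Im}z|<2b\}\setminus I$. For $0<\delta<\omega$, the set $\{U\ge\delta\}$ has positive distance from $I$. On this set,
$$|\Psi(z)|\le C_\delta e^{-\lambda|\operatorname{Re}z|/2}.\tag{7}$$
The Fourier transform of $1/\cosh$, followed by a contour shift, gives
$$\Big|\int e^{i\xi x}\Psi(x+iy)\,dx\Big|=\frac{2b\,e^{(y-b)\xi}}{\cosh b\xi}\,|\hat\nu(\xi)|,\qquad0<y<2b .\tag{8}$$

Let $M$ be the supremum of $|\Psi|$ on the lines $\operatorname{Im}z=\pm b$. We may assume $M>0$. Since $\Psi(\bar z)=\overline{\Psi(z)}$, Fourier inversion at $y=b$ yields
$$M\le C\int\min(\|\nu\|_b,2e^{-b|\xi|})\,d\xi\preceq\|\nu\|_b .$$

The function $\log|\Psi|-\frac{U-\delta}{1-\delta}\log M$ is subharmonic on $\{|\operatorname{Im}z|<b,\ U>\delta\}$. It is at most $C_\delta$ on the boundary and tends to $-\infty$ at infinity. By the maximum principle and the bound $M\le C$,
$$\sup_x|\Psi(x+ib_0)|\le C_\delta M^{(\omega-\delta)/(1-\delta)} .$$
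As $\delta$ is arbitrary, this and (7) give $\int|\Psi(x+ib_0)|dx\preceq\|\nu\|_b^\omega$.

For $y=b_0$ and $\xi\le0$, the right side of (8) is at least $2be^{-b_0|\xi|}|\hat\nu(\xi)|$. Since $|\hat\nu|$ is even, (a) follows.

(b) Put $\ell=\pi\operatorname{Im}\Theta(ib)/\Theta(\tau)$, $N=\lceil\ell^{-1}\log(1/\varepsilon)\rceil$, and
$$g(z)=\exp\Big(\frac{i\pi N\Theta(z)}{\Theta(\tau)}-z^2\Big).$$
Then $|g(z)|=e^{-N\ell U(z)}|e^{-z^2}|$. On the real line, $g(-x)=\overline{g(x)}$, and $g$ is real outside $I$ because $N$ is an integer. Hence $\operatorname{Im}g$ is odd, bounded by one and supported in $I$. Let $\nu_\varepsilon$ have density $\operatorname{Im}g/(2\tau)$.

Write $\hat g(\xi)=\int_{\mathbb R}e^{i\xi x}g(x)dx$. Then, in every fixed horizontal strip,
$$4i\tau\,\hat\nu_\varepsilon(\xi)=\hat g(\xi)-\hat g(-\xi),\qquad|\hat g(\xi)|\le C\varepsilon e^{-b\operatorname{Re}\xi}.\tag{9}$$
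The inequality comes from moving the contour to $\operatorname{Im}z=b$. This proves (6).

Fourier inversion on the line $\operatorname{Im}z=b_0$ gives $2\pi g(ib_0)=\int e^{b_0\xi}\hat g(\xi)d\xi$. By (9), the positive half-line contributes $O(\varepsilon)$, while $|\hat g(\xi)|\le4\tau|\hat\nu_\varepsilon(\xi)|+C\varepsilon$ for $\xi<0$. Therefore
$$c\varepsilon^\omega\le|g(ib_0)|\le C\varepsilon+C\int_0^\infty\min(\|\nu_\varepsilon\|_{b_0},e^{-b_0\xi})\,d\xi .$$
The last integral is $\preceq\|\nu_\varepsilon\|_{b_0}$. Since $\omega<1$, this proves the lower bound. ∎

### Step (III): proof of Theorem 1

For $F,G\in\mathcal M$, let $\nu$ be the difference of the laws of $\log\sigma$. The corresponding differences of the densities of $\sigma|Z|$ and of the Laplace transforms of $X$ are
$$\Delta(x)=\sqrt{\frac2\pi}\int e^{-y}\exp\Big(-\frac{x^2e^{-2y}}2\Big)\nu(dy),\qquad L(t)=\int_0^\infty e^{-tx^p}\Delta(x)\,dx .$$
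We prove that
$$\|\nu\|_{b_0}\le d(F,G)\preceq\|\nu\|_{b_0},\qquad\|\nu\|_b\preceq\|L\|_\infty\preceq D_{\mathcal L}(F,G).\tag{10}$$

*The distance $d$.* We have $E|Z|^s=2^{s/2}\Gamma(\frac{1+s}2)/\sqrt\pi$. For real $\xi$, the modulus of $E|Z|^{i\xi}$ is thus $\cosh(\pi\xi/2)^{-1/2}$, which lies between $e^{-b_0|\xi|}$ and $\sqrt2e^{-b_0|\xi|}$.

The function $e^x\Delta(e^x)$ has $L^1$ norm $d(F,G)$ and Fourier transform $\hat\nu(\xi)E|Z|^{i\xi}$. This gives the first inequality in (10). By Fourier inversion, its supremum is $\preceq\|\nu\|_{b_0}$. It is also bounded by $Ce^{-|x|}$, which gives the second.

*The Mellin transform of $L$.* We have $|L(t)|\le C\min(t,t^{-1/p})$ and
$$\int_0^\infty t^{s-1}L(t)\,dt=\Gamma(s)\,E|Z|^{-ps}\,\hat\nu(ips),\qquad-1<\operatorname{Re}s<1/p .\tag{11}$$
For $\operatorname{Re}s>0$ this is Fubini's theorem. The rest follows by analytic continuation, since $\hat\nu(0)=0$.

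Take $s=-i\xi/p$ and use $|\Gamma(iy)|^2=\pi/(y\sinh\pi y)$. This gives
$$e^{-b|\xi|}|\hat\nu(\xi)|\le\min\Big(C|\xi|^{1/2}\int_0^\infty|L(t)|\frac{dt}t,\ 2e^{-b|\xi|}\Big).$$
Hence $\|\nu\|_b\preceq\int|L(t)|\,dt/t\preceq\|L\|_\infty$.

*Removing the weight.* Suppose that $D_{\mathcal L}\le e^{-N}$ for a large integer $N$, and put $t_*=N/\log N$. The $L^2$ norm of $L$ on $[0,t_*+1]$ is at most $e^{-N+o(N)}$. Every derivative of $L$ is bounded on $[0,\infty)$, uniformly in $F,G$. The Gagliardo–Nirenberg inequality on unit intervals $J$ therefore gives $\|L\|_{L^\infty(J)}\le C_j\|L\|_{L^2(J)}^{2j/(2j+1)}$ for each $j$. Consequently,
$$\sup_{t\le t_*}|L(t)|\le e^{-N+o(N)} .$$

For larger $t$ we use Taylor's theorem. It shows that $\Delta(x)$ differs from a polynomial of degree at most $2N-2$ by at most $C^Nx^{2N}/N!$. Put $r=t^{-1/p}$ and integrate against $e^{-tx^p}$. We obtain a polynomial $Q$ of degree less than $2N$ with
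$$|L(t)-Q(r)|\le\frac{C^N\,\Gamma((2N+1)/p)}{N!}\,r^{2N+1}\le\big(C_1N^{1/p-1/2}r\big)^{2N+1}.$$
This is at most $e^{-N}$ when $r\le r_1:=N^{1/2-1/p}/(eC_1)$.

Let $r_0=t_*^{-1/p}$, and note that $r_0/r_1\to0$. We know that $|Q|\le e^{-N+o(N)}$ on $[r_0,r_1]$. By the extremal property of Chebyshev polynomials, extending this bound to $[0,r_0]$ costs a factor of at most $\exp(CN\sqrt{r_0/r_1})=e^{o(N)}$. Thus $\|L\|_\infty\le e^{-N+o(N)}$, which completes (10).

Lemma 7(a) and (10) give $d\preceq D_{\mathcal L}^\omega$. This is the upper bound in Theorem 1.

*Sharpness.* Take $\nu=\nu_\varepsilon$. For $-3/2\le\operatorname{Re}s\le1/(2p)$ and $|\operatorname{Im}s|\ge1$, Stirling's formula gives
$$\big|\Gamma(s)E|Z|^{-ps}\big|\le C|\operatorname{Im}s|^Ce^{-pb|\operatorname{Im}s|}.$$
By (6), the modulus of the right side of (11) has integral at most $\varepsilon^{1-o(1)}$ on each of the lines $\operatorname{Re}s=1/(2p)$ and $\operatorname{Re}s=-3/2$.

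For $t\ge1$, apply Mellin inversion on the first line. For $t\le1$, move to the second. The only pole crossed is $s=-1$, and by (6) it contributes $O(\varepsilon t)$. Hence, uniformly in $t>0$,
$$L(t)^2\le\varepsilon^{2-o(1)}v(t).\tag{12}$$

Let $\log\sigma$ be uniform on $I$ under $F$, and add $\nu_\varepsilon$ to this law to define $G$. Then $D_{\mathcal L}\le\varepsilon^{1-o(1)}$ by (12), while $d\ge\varepsilon^{\omega+o(1)}$ by (10) and Lemma 7(b). ∎

### Step (IV): proof of Theorem 2

Let $a$ be fixed and $\beta<\omega/2$. If $d\ge n^{-\beta}$, then $D_{\mathcal L}\ge n^{-\beta/\omega-o(1)}$ by Step (III). Since $\|\phi(x)\|\le a^{-1/2}$, Lemma 5 shows that the test resolves this rate. It remains to prove (b), which includes fixed $a$.

Let $\beta>\omega/2$, and choose $\delta>0$ with $\delta+\omega(\frac12+\delta)<\beta$. Let $\log\sigma$ be uniform on $I$ under $F$. Define $G_n$ by adding $n^{-\delta}\nu_\varepsilon$ to this law, with $\varepsilon=n^{-1/2-\delta}$. Then $|dG_n/dF-1|\le n^{-\delta}$, and $d(F,G_n)\ge n^{-\beta}$ for large $n$.

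The transform $\Lambda(t)=\int e^{-tx}dF(x)$ satisfies $\Lambda(t)\sim Ct^{-1/p}$ as $t\to\infty$. Together with an expansion at zero, this shows that
$$\operatorname{Var}_Fe^{-tX}=\Lambda(2t)-\Lambda(t)^2\asymp v(t),\qquad t>0.$$
Thus $s_n^2\asymp\int v\,dw_n$. By (12), $nD^2\le n^{-4\delta+o(1)}s_n^2$, so condition (i) of Lemma 6 holds.

To check (ii), cover $(0,n^q]$ by $I_0=(0,1]$ and the intervals $I_j=(2^{j-1},2^j]$, $j\ge1$, with $2^j\le2n^q$. There are $O(\log n)$ intervals. By admissibility, one of them satisfies $\int_{I_j}v\,dw_n\ge n^{-o(1)}s_n^2$.

Let $h_n$ be the function $e^{-2^jx}$, standardized under $F$. Then $|h_n|\le Cn^{q/(2p)}$, and $q/(2p)<1/2$.

The correlation of $e^{-tX}$ and $e^{-2^jX}$ is bounded away from zero uniformly over $j\ge0$ and $t\in I_j$. Indeed, it is continuous in $t$, and it is positive because both functions of $X$ are decreasing. For $j=0$ it has a positive limit as $t\downarrow0$. For large $j$, the covariance $\Lambda(t+2^j)-\Lambda(t)\Lambda(2^j)$ and both variances have order $2^{-j/p}$. Therefore
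$$m_n^2=\int\operatorname{Cov}_F\big(h_n(X),e^{-tX}\big)^2w_n(dt)\ge c\int_{I_j}v\,dw_n\ge n^{-o(1)}s_n^2 .$$
Lemma 6 now applies, with a smaller $\delta$ if necessary. The pair $(F,G_n)$ does not depend on the weights. ∎

### Step (V): proofs of Theorem 3 and Proposition 4

Let $p=1$ and $H(t)=\int_0^\infty J_0(2\sqrt{tx})\Delta(x)\,dx$.

*Theorem 3(a).* Fix a small $\delta>0$ and put $K=\lceil\delta\log n\rceil$. Let $\sigma$ be uniform on $[\sigma_0,\sigma_1]$ under $F$. Define $G_n$ by multiplying this volatility density by $1+n^{-\delta}P_K(\sigma)$. Here $P_K$ is the Legendre polynomial transferred to $[\sigma_0,\sigma_1]$, so that $|P_K|\le1$.

Then $|dG_n/dF-1|\le n^{-\delta}$. Moreover, $\int x^j\Delta=0$ for $j<K$, and
$$\Big|\int x^K\Delta\Big|=n^{-\delta}(\sigma_1-\sigma_0)^K\frac{K!^2}{(2K+1)!}\,E|Z|^K .$$
We also have $\int x^{2K}|\Delta|\le\sigma_1^{2K}EZ^{2K}\le C^K(E|Z|^K)^2$. By the Cauchy–Schwarz inequality,
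$$d(F,G_n)\ge n^{-2\delta}C^{-K},$$
where $C$ does not depend on $\delta$. For any given $\beta>0$, this exceeds $n^{-\beta}$ for large $n$ if $\delta$ is small enough.

The $K$th derivative of $J_0(2\sqrt z)$ is $(-1)^Kz^{-K/2}J_K(2\sqrt z)$, whose modulus is at most $1/K!$ for $z\ge0$. Taylor's theorem and the vanishing moments give $|H(t)|\le(\sigma_1t)^KE|Z|^K/K!^2$. Using $(E|Z|^K)^2\le2^KK!$ and $(2K)!\le4^KK!^2$, we obtain
$$D_{\mathcal J}^2\le\frac1{a_n}\Big(\frac{8e\sigma_1^2}{a_n^2K}\Big)^K\le n^{-3}a_n^{-3}$$
for large $n$, because $a_n^2K\to\infty$.

Since $|1-J_0(2\sqrt z)|\le z$, we have $s_n^2\le Ca_n^{-3}$. Let $h$ be the function $e^{-x}$, standardized under $F$. For small $t$,
$$\int h(x)J_0(2\sqrt{tx})\,dF(x)=-t\int xh(x)\,dF(x)+O(t^2)\ge ct .$$
Hence
$$s_n^2\ge m_n^2\ge c\min(1,a_n^{-3})\ge c(\log n)^{-3/2}a_n^{-3}.$$
Both conditions of Lemma 6 hold with $h_n=h$, so the test is blind at the rate $n^{-\beta}$.

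*Theorem 3(b).* In polar coordinates,
$$H(t)=\frac1\pi\int_{\mathbb R^2}e^{2i\sqrt t\,y_1}\Delta(|y|^2)\,dy .$$
Plancherel's theorem therefore gives $\|H\|_2=\|\Delta\|_2$, with both norms taken on $(0,\infty)$.

Shift $y_1$ to $y_1+i\eta$, where $\eta>0$. Since
$$\operatorname{Re}\big[((y_1+i\eta)^2+y_2^2)^2\big]\ge\tfrac12|y|^4-18\eta^4,$$
we get $|H(t)|\le C\exp(-2\eta\sqrt t+C\eta^4)$. Taking $\eta$ to be a small multiple of $t^{1/6}$ yields $|H(t)|\le Ce^{-ct^{2/3}}$.

With $t_*=(C_2\log n)^{3/2}$ and $C_2$ large, it follows that
$$\|\Delta\|_2^2\le e^{a_nt_*}D_{\mathcal J}^2+n^{-2}\le n^{o(1)}D_{\mathcal J}^2+n^{-2}.\tag{13}$$
The last step uses $a_n\sqrt{\log n}\to0$.

Since $|\Delta(x)|\le Ce^{-cx^2}$, Hölder's inequality gives $d\preceq\|\Delta\|_2$. If $d\ge n^{-\beta}$ with $\beta<1/2$, then (13) gives $D_{\mathcal J}\ge n^{-\beta-o(1)}$. As $\|\phi(x)\|\le a_n^{-1/2}\le n^{o(1)}$, Lemma 5 shows that the test resolves this rate. Blindness for $\beta>1/2$ was shown in Section 2.

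*Proposition 4.* The real part of the difference of the characteristic functions is $\varphi(t)=\int_0^\infty\cos(tx)\Delta(x)\,dx$. It satisfies
$$|\varphi(t)|\le2e^{-\sigma_0^2t^2/2},\qquad\int_{\mathbb R}\varphi^2=\pi\|\Delta\|_2^2 .$$
Splitting the last integral at $|t|=C\sqrt{\log n}$ gives $\|\Delta\|_2^2\le n^{o(1)}D^2+n^{-2}$, as in (13). The argument for Theorem 3(b) then applies. ∎
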